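# The Exact Epsilon-Uniform Common Randomness Capacity and Its Dependence on Uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe the components of a finite i.i.d. source. One of them may signal to the other over an arbitrary channel with finite alphabets. They must agree on a nearly uniform random variable, with disagreement probability at most $\epsilon\in(0,1)$ at all large block-lengths. Ezzine, Wiese, Deppe and Boche gave two bounds on the best rate, the $\epsilon$-uniform common randomness (UCR) capacity, which can differ where the $\epsilon$-transmission capacity jumps. We prove that their upper bound is the capacity for every $\epsilon$. We also determine the capacity when uniformity must be approached at a prescribed subexponential speed, when a fixed deviation is allowed in entropy rate or in total variation, and when uniformity is not required. Examples show that the channel can be strictly more useful for UCR generation than a noiseless link whose rate is the $\epsilon$-transmission capacity.

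## I. Introduction

Common randomness (CR) is a random variable that separated terminals know with high probability. It raises the rates of identification codes [1], [2], and it serves as a secret key when it is hidden from an eavesdropper [3], [4]. These applications work best with a nearly uniform variable, so it matters how much rate uniformity costs.

Ahlswede and Csiszár [1] studied two terminals that observe a finite i.i.d. source and communicate in one direction. For a noiseless link of rate $R$ they found a single-letter expression $g(R)$ for the CR capacity, and showed that nearly uniform variables attain it. Strong converses for noiseless links can be found in [5], [6]. Ezzine, Wiese, Deppe and Boche [7] replaced the link by an arbitrary channel. For vanishing disagreement probability, they showed that the UCR capacity is $g$ evaluated at the Verdú–Han capacity [8].

The work closest to ours is [9], where the same authors fix the disagreement probability $\epsilon$ and prove
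$$g(l(\epsilon))\le C_{\epsilon,UCR}\le g(u(\epsilon)).$$
Here $l(\epsilon)$ and $u(\epsilon)$ are the Verdú–Han bounds on the $\epsilon$-transmission capacity. A journal version is [10], and the 2026 survey [11] still lists only bounds for this problem. The bounds agree outside a countable set of values of $\epsilon$, but on that set they can be as far apart as $0$ and $H(X)$. For transmission these values are known to be delicate: the $\epsilon$-capacity of an averaged channel can lie strictly between $l(\epsilon)$ and $u(\epsilon)$ [12]. It becomes $u(\epsilon)$ if one only asks that the limit superior of the error probability be at most $\epsilon$ [13, Sec. 3.4].

Our main result is that $C_{\epsilon,UCR}=g(u(\epsilon))$ for every $\epsilon\in(0,1)$, with the error criterion of [9] unchanged. The protocol outputs a default value with a small probability. The receiver outputs the same value whenever channel decoding fails. This removes a small fraction of the errors, enough to bring a probability $\epsilon+o(1)$ down to $\epsilon$.

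We then determine how the capacity depends on uniformity, again for finite i.i.d. sources, one-way communication and arbitrary finite-alphabet channels. We obtain exact formulas for every subexponential speed of convergence to uniformity, for every fixed deviation in entropy rate, and for every fixed deviation in total variation. The last two can change the capacity even where $l(\epsilon)=u(\epsilon)$. The second includes the $\epsilon$-CR capacity with no uniformity constraint.

Several ingredients come from earlier work. Switching to a trivial mode with a chosen probability is familiar from variable-length coding with non-vanishing error [14], [15]. Separate codebooks for different message classes are used in [16], [17]. Our source code follows [1]. Our converse compares information spectra, as in [8], [13], and uses the change of measure of [6], which was also used in [9].

*Outline:* Section II gives the model and the results. Sections III and IV prove the lower and upper bounds. Section V contains special cases and examples, and Section VI concludes. Two lemmas that concern only the source are proved in the appendix.

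*Notation:* Logarithms are to base 2, $H_2$ is the binary entropy function, and $x^+=\max\{x,0\}$. We write $[M]=\{1,\dots,M\}$, $\pi_M$ for the uniform distribution on $[M]$, and $d(P,Q)=\frac12\sum_k|P(k)-Q(k)|$. The information density of a pair $(A,B)$ is $i(a;b)=\log\frac{P_{AB}(a,b)}{P_A(a)P_B(b)}$. A sequence is *exponentially small* if, for some $c>0$, it is at most $2^{-cn}$ for all large $n$.

## II. System Model, Definitions and Main Results

### A. System Model

The pairs $(X_j,Y_j)$ are i.i.d. with known distribution $P_{XY}$ on a finite set $\mathcal X\times\mathcal Y$. Alice observes $X^n$ and Bob observes $Y^n$. We assume $H(X)>0$, since otherwise all CR capacities below are zero. The channel from Alice to Bob is any sequence $\mathbf W=\{W_n:\mathcal T^n\to\mathcal Z^n\}_{n\ge1}$ of stochastic matrices, with $\mathcal T$ and $\mathcal Z$ finite.

**Definition 1.** A protocol of block-length $n$ consists of a finite set $\mathcal K$ and deterministic maps $\Phi,\Lambda,\Psi$. Alice computes $K=\Phi(X^n)\in\mathcal K$ and sends $T^n=\Lambda(X^n)$ over $W_n$. Bob receives $Z^n$ and computes $L=\Psi(Y^n,Z^n)\in\mathcal K$.

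In [9] it is also assumed that $|\mathcal K|\ge3$. This does not affect $C_{\epsilon,UCR}$, and we omit it.

### B. Achievable Rate and Capacity

Throughout, $0<\epsilon<1$.

**Definition 2** ([9]). A number $H$ is an achievable $\epsilon$-UCR rate if there is a constant $c_0$ with the following property. For all $\beta,\delta>0$ and all large $n$, some protocol has $|\mathcal K|\le2^{c_0n}$ and
$$\mathbb P[K\ne L]\le\epsilon,\tag{1}$$
$$\tfrac1n\big(\log|\mathcal K|-H(K)\big)\le\beta,\tag{2}$$
$$\tfrac1nH(K)>H-\delta.\tag{3}$$
The largest such $H$ is the $\epsilon$-UCR capacity $C_{\epsilon,UCR}$.

**Definition 3.** We consider three variants of Definition 2.

1. A *scale* is a sequence $b=(b_n)$ with $0<b_n\le1$ and $\frac1n\log b_n\to0$. The capacity $C^b_{\epsilon,UCR}$ is obtained by replacing $\beta$ in (2) with $\beta b_n$.
2. For $\alpha\in[0,\infty]$, the capacity $C_{\epsilon,\alpha}$ is obtained by replacing $\beta$ in (2) with $\alpha+\beta$.
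3. For $\tau\in[0,1)$, the capacity $C^{TV}_{\epsilon,\tau}$ is obtained by replacing (2) and (3) with $d(P_K,\pi_{|\mathcal K|})\le\tau+\beta$ and $\frac1n\log|\mathcal K|>H-\delta$.

The choices $b_n=1$ and $\alpha=0$ give back $C_{\epsilon,UCR}$. The scale $b_n=1/n$ requires $\log|\mathcal K|-H(K)\to0$. The choice $\alpha=\infty$ removes the uniformity constraint.

The source enters the results through
$$g(R)=\max\{I(U;X):\ U-X-Y,\ I(U;X)-I(U;Y)\le R\},\qquad R\ge0,$$
where $U-X-Y$ denotes a Markov chain. By the support lemma [18] and time-sharing, the pairs $(I(U;X)-I(U;Y),\,I(U;X))$ form a compact convex set. Hence $g$ is non-decreasing, concave and continuous on $[0,\infty)$. Also $g(R)=H(X)$ for $R\ge H(X|Y)$.

The channel enters through the non-decreasing functions
$$\phi_n(R)=\inf_{P_{T^n}}\mathbb P[i(T^n;Z^n)\le nR]\quad(R>0),\qquad\phi_n(0)=0.$$
Put
$$l(\epsilon)=\sup\{R\ge0:\limsup_n\phi_n(R)<\epsilon\},\qquad u(\epsilon)=\sup\{R\ge0:\limsup_n\phi_n(R)\le\epsilon\}.$$

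These are the quantities of [8], [9]. There they are written as $\sup_{\mathbf T}\sup\{R:F_{\mathbf T}(R)<\epsilon\}$ and $\sup_{\mathbf T}\sup\{R:F_{\mathbf T}(R)\le\epsilon\}$, where $\mathbf T$ is any sequence of input distributions and $F_{\mathbf T}(R)=\limsup_n\mathbb P[i(T^n;Z^n)\le nR]$. The two forms agree because $F_{\mathbf T}(R)=0$ for $R<0$, while $\min_{\mathbf T}F_{\mathbf T}(R)=\limsup_n\phi_n(R)$ for $R>0$. The minimum is attained by choosing each $P_{T^n}$ within $1/n$ of the infimum.

The $\epsilon$-transmission capacity $C_\epsilon(\mathbf W)$ is the supremum of the rates of codes whose maximal error probability is at most $\epsilon$ for all large $n$. The known bounds are as follows.

**Theorem 1** ([8], [9]). *We have $l(\epsilon)\le C_\epsilon(\mathbf W)\le u(\epsilon)\le\log|\mathcal T|$ and $g(l(\epsilon))\le C_{\epsilon,UCR}\le g(u(\epsilon))$.*

### C. Main Results

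For a scale $b$, define
$$u_b(\epsilon)=\sup\Big\{R\ge0:\ \limsup_{n\to\infty}\frac{\phi_n(R)-\epsilon}{b_n}\le0\Big\}.$$
Then $l(\epsilon)\le u_b(\epsilon)\le u(\epsilon)$, and $u_b=u$ when $b_n=1$.

**Theorem 2.** *In the model of Section II-A, for every $\epsilon\in(0,1)$,*
$$C_{\epsilon,UCR}=g(u(\epsilon))=\max_{\substack{U-X-Y\\ I(U;X)-I(U;Y)\le u(\epsilon)}}I(U;X).$$
*More generally, $C^b_{\epsilon,UCR}=g(u_b(\epsilon))$ for every scale $b$.*

When a fixed deviation from uniformity is allowed, it pays to choose the transmission rate at random. For $\epsilon>0$ and $a\in[0,\infty]$, let
$$\Gamma_n(\epsilon,a)=\sup\big\{\mathbb E\min\{g(\rho),a\}:\ \mathbb E\,\phi_n(\rho)\le\epsilon\big\},\qquad\Gamma(\epsilon,a)=\liminf_{n\to\infty}\Gamma_n(\epsilon,a).$$
The supremum is over random variables $\rho\ge0$ with finitely many values. Clearly $0\le\Gamma_n\le H(X)$. Moreover,
$$0\le\Gamma_n(\epsilon,a')-\Gamma_n(\epsilon,a)\le a'-a\qquad(a\le a'<\infty),\tag{4}$$
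$$\Gamma_n(\epsilon',a)\le\tfrac{\epsilon'}{\epsilon}\,\Gamma_n(\epsilon,a)\qquad(\epsilon\le\epsilon').\tag{5}$$
For (5), replace $\rho$ by $0$, independently, with probability $1-\epsilon/\epsilon'$.

**Theorem 3.** *In the same model, for every $\epsilon\in(0,1)$ and $\alpha\in[0,\infty]$,*
$$C_{\epsilon,\alpha}=\max\{H\ge0:\ \Gamma(\epsilon,H+\alpha)\ge H\}.$$
*In particular, the $\epsilon$-CR capacity without a uniformity constraint is $\Gamma(\epsilon,\infty)$.*

The maximum exists because $\Gamma$ is bounded and, by (4), continuous in $a$.

**Theorem 4.** *In the same model, for every $\epsilon\in(0,1)$ and $\tau\in[0,1)$,*
$$C^{TV}_{\epsilon,\tau}=\begin{cases}g\big(u(\tfrac{\epsilon}{1-\tau})\big),&\epsilon+\tau<1,\\ H(X),&\epsilon+\tau\ge1.\end{cases}$$

For a noiseless link, the first case is a strong converse of the kind proved in [6].

## III. Proof of the Lower Bounds

Call a pair $(R,h)$ *admissible* if $R\ge0$ and either $h=0$ or $0<h<g(R)$. All three lower bounds use one protocol. It has several modes, and Bob is not told which one Alice has chosen.

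**Lemma 1.** *Let $(R_s,h_s)$, $0\le s\le m$, be admissible pairs with $R_0=0$ and $R_s>0$ for $s\ge1$. Put $M_s=\lfloor2^{nh_s}\rfloor$. There are $c>0$ and $n_0$, depending only on the source and on these pairs, such that the following holds. For every $n\ge n_0$, every $W_n$ and every probability vector $(\theta_0,\dots,\theta_m)$, some protocol with $\mathcal K=[\max_sM_s]$ satisfies*
$$\mathbb P[K\ne L]\le\sum_s\theta_s\phi_n(R_s)+2^{-cn},\tag{6}$$
$$d\Big(P_K,\sum_s\theta_s\pi_{M_s}\Big)\le2^{-cn},\tag{7}$$
$$H(K)\ge\sum_s\theta_s\log M_s-2^{-cn}.\tag{8}$$

*Proof.* **Source codes.** By continuity of $g$, there are admissible pairs $(R_s',h_s')$ such that $R_0'=0$, $0<R_s'<R_s$ for $s\ge1$, and $h_s'>h_s$ whenever $h_s>0$. Choose $\gamma\in(0,\frac12)$ with $h_s\le(1-2\gamma)h_s'$ for all $s$. Let $n'=n-\lceil\gamma n\rceil$. For large $n$ we have $M_s\le2^{n'h_s'}$.

Apply Lemma 3 of the appendix to the last $n'$ source symbols. For each $s$ it gives a variable $K_s\in[M_s]$ and a message $F_s\in[N_s]$, both computed by Alice, and a decoder $\psi_s$. Here $N_s\le2^{nR_s'}$, so $N_0=1$. Both $\mathbb P[\psi_s(Y^n,F_s)\ne K_s]$ and $d(P_{K_s},\pi_{M_s})$ are exponentially small.

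**Choice of the mode.** Alice obtains the mode $\sigma$ from her first $n-n'$ symbols. Order the sequences of that length. Assign each sequence to the least $s$ such that it and its predecessors have total probability at most $\theta_0+\dots+\theta_s$. Every sequence has probability at most $p^{\gamma n}$, where $p=\max_xP_X(x)<1$. Therefore
$$|\mathbb P[\sigma=s]-\theta_s|\le p^{\gamma n}.\tag{9}$$

Alice sets $K=K_\sigma$. Since $\sigma$ is independent of the last $n'$ source pairs, (9) gives (7). We obtain (8), after decreasing $c$, from concavity of entropy and the bound $|H(P)-H(Q)|\le d(P,Q)\log|\mathcal K|+H_2(d(P,Q))$.

**Channel code.** For $s\ge1$, choose an input distribution $P_s$ under which
$$\mathbb P[i(T^n;Z^n)\le nR_s]\le\phi_n(R_s)+2^{-n}.$$
Let $Q_s$ be its output distribution. Draw all codewords $t(s,j)$, $j\in[N_s]$, independently, with $t(s,j)\sim P_s$. In mode $s\ge1$, Alice sends $t(s,F_s)$. In mode $0$, she sends a fixed word.

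Bob lists all pairs $(s,j)$ with $s\ge1$ and
$$W_n(Z^n|t(s,j))>2^{nR_s}Q_s(Z^n).$$
If the list consists of a single pair $(s,j)$, he outputs $\psi_s(Y^n,j)$. Otherwise he outputs $\psi_0(Y^n,1)$.

**Error probability.** We average over the codewords. Given $X^n$, a codeword that was not sent is independent of $Z^n$. For each $z^n$ we have $\mathbb E\,W_n(z^n|t(s,j))=Q_s(z^n)$. By Markov's inequality, such a codeword is listed with probability at most $2^{-nR_s}$. So the probability that any unsent codeword is listed is at most $\sum_{s\ge1}2^{-n(R_s-R_s')}$.

In mode $s\ge1$, the sent codeword is missing from the list with probability at most $\phi_n(R_s)+2^{-n}$. If neither of these events occurs, then $L=\psi_\sigma(Y^n,F_\sigma)$. This also holds in mode $0$, where the list is then empty.

Adding the errors of the source decoders and using (9), we get (6) on average, hence for some choice of codewords. That choice does not affect $P_K$. None of the exponentially small terms depends on $W_n$ or on $\theta$. ∎

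All protocols below have $|\mathcal K|\le2^{nH(X)}$, so we may take $c_0=H(X)$. Rate $0$ is always achievable with $|\mathcal K|=1$.

### A. Lower Bound in Theorem 2

It suffices to achieve every $h$ with $0<h<g(u_b(\epsilon))$. Note that $2^{-cn}=o(b_n)$ for every $c>0$.

If $u_b(\epsilon)=0$, apply Lemma 1 with the single pair $(0,h)$. Then $\mathbb P[K\ne L]$ and $\log|\mathcal K|-H(K)$ are exponentially small, so $h$ is achievable.

If $u_b(\epsilon)>0$, choose $R\in(0,u_b(\epsilon))$ with $h<g(R)$. Then
$$e_n:=(\phi_n(R)-\epsilon)^+=o(b_n).$$
Apply Lemma 1 to the pairs $(0,0)$ and $(R,h)$, with probabilities $\eta_n$ and $1-\eta_n$, where
$$\eta_n=\frac{e_n+2^{-cn}}{\epsilon}=o(b_n).$$
This is allowed because $c$ does not depend on $\theta$. By (6),
$$\mathbb P[K\ne L]\le(1-\eta_n)(\epsilon+e_n)+2^{-cn}\le\epsilon+e_n-\eta_n\epsilon+2^{-cn}=\epsilon.$$
By (8),
$$\tfrac1n\big(\log|\mathcal K|-H(K)\big)\le\eta_nh+2^{-cn}=o(b_n).$$
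Since $\frac1n\log|\mathcal K|\to h$, also $\frac1nH(K)\to h$. Thus $h$ is achievable. ∎

### B. Lower Bound in Theorem 3

Let $H>0$ satisfy $\Gamma(\epsilon,H+\alpha)\ge H$, and fix $\delta\in(0,1)$. Choose $m\ge1$ and a grid with
$$0=R_0<\dots<R_m,\qquad g(R_{s+1})-g(R_s)\le\delta,\qquad g(R_m)=H(X).\tag{10}$$
With $h_s=(\min\{g(R_s),H+\alpha\}-\delta)^+$, the pairs $(R_s,h_s)$ are admissible. They do not depend on $n$.

For each large $n$ there is a variable $\rho$ with
$$\mathbb E\,\phi_n(\rho)\le\epsilon,\qquad\mathbb E\min\{g(\rho),H+\alpha\}\ge H-\delta.$$
Round $\rho$ down to the grid, and let $p_s$ be the resulting probability of $R_s$. Then $\sum_sp_s\phi_n(R_s)\le\epsilon$ and $\sum_sp_sh_s\ge H-3\delta$.

Apply Lemma 1 with $\theta_0=\delta+(1-\delta)p_0$ and $\theta_s=(1-\delta)p_s$ for $s\ge1$. For large $n$,
$$\mathbb P[K\ne L]\le(1-\delta)\epsilon+2^{-cn}\le\epsilon,$$
$$\tfrac1nH(K)\ge(1-\delta)(H-3\delta)-\tfrac2n,\qquad\tfrac1n\log|\mathcal K|\le H+\alpha.$$
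As $\delta$ is arbitrary, $H\le C_{\epsilon,\alpha}$. ∎

### C. Lower Bound in Theorem 4

Let $h$ be positive and smaller than the claimed capacity. Then there is an admissible pair $(R,h)$ with
$$\limsup_n\phi_n(R)\le\frac{\epsilon}{1-\tau}.$$
If $\epsilon+\tau<1$, this follows from the definition of $u$ and the continuity of $g$. Otherwise we can take $R=H(X|Y)$.

If $R=0$, use Lemma 1 with this single pair. If $R>0$, fix $\beta\in(0,1)$ and use the pairs $(0,0)$ and $(R,h)$ with $\theta_1=(1-\tau)(1-\beta/2)$. By (6), $\limsup_n\mathbb P[K\ne L]\le(1-\beta/2)\epsilon<\epsilon$. By (7), for large $n$,
$$d(P_K,\pi_{|\mathcal K|})\le\theta_0+2^{-cn}\le\tau+\beta.$$
Since $\frac1n\log|\mathcal K|\to h$, the rate $h$ is achievable. ∎

## IV. Proof of the Upper Bounds

The upper bound of Theorem 1 is not sufficient for the variants in Definition 3. We need a bound that applies separately to each set of unlikely values of $K$ and has an exponentially small remainder.

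**Lemma 2.** *Let $R>0$ and $h>g(R)$. There is $c>0$, depending only on $P_{XY}$, $R$ and $h$, such that the following holds for every $n$, every $W_n$ and every protocol. If $\mathcal B\subseteq\mathcal K$ and $P_K(k)\le2^{-nh}$ for all $k\in\mathcal B$, then*
$$\mathbb P[K\in\mathcal B,\ K\ne L]\ge\mathbb P[K\in\mathcal B]\,\phi_n(R)-2\cdot2^{-cn}.$$

*Proof.* Take $c$ from Lemma 4 of the appendix, and assume $\mathbb P[K\in\mathcal B]>0$. Let $Q$ be the distribution of $Z^n$ given $K\in\mathcal B$. Define the events
$$\mathcal O=\{W_n(Z^n|T^n)\le2^{nR}Q(Z^n)\},\qquad\mathcal A=\{P_{K|Y^n}(K|Y^n)<2^{-n(R+c)}\}.$$

The event $K\in\mathcal B$ is determined by $X^n$. Conditioned on it, $(T^n,Z^n)$ is therefore still an input–output pair of $W_n$, with output distribution $Q$. Hence
$$\mathbb P[\{K\in\mathcal B\}\cap\mathcal O]\ge\mathbb P[K\in\mathcal B]\,\phi_n(R).\tag{11}$$
Lemma 4 gives
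$$\mathbb P[\{K\in\mathcal B\}\cap\mathcal A^c]\le2^{-cn}.\tag{12}$$

Write $r(y^n,z^n)=P_{K|Y^n}(\Psi(y^n,z^n)|y^n)$. On $\mathcal O$ we may bound $W_n(z^n|\Lambda(x^n))$ by $2^{nR}Q(z^n)$. Summing over all $x^n$ with $\Phi(x^n)=\Psi(y^n,z^n)$ then gives
$$\mathbb P[\mathcal O\cap\mathcal A\cap\{K=L\}]\le2^{nR}\sum_{y^n,z^n}P_Y^n(y^n)Q(z^n)\,r(y^n,z^n)\,\mathbf 1\big[r(y^n,z^n)<2^{-n(R+c)}\big]\le2^{-cn}.\tag{13}$$
Subtracting (12) and (13) from (11) proves the lemma. ∎

### A. Upper Bound in Theorem 2

Suppose that some $H>g(u_b(\epsilon))$ is achievable. By continuity, choose $R>u_b(\epsilon)$, $h>g(R)$ and $\Delta>0$ with $h+\Delta<H$. Fix $\beta>0$. For all large $n$ there is a protocol satisfying (1) and
$$\log|\mathcal K|\ge H(K)\ge n(h+\Delta),\qquad\log|\mathcal K|-H(K)\le n\beta b_n.$$

Let $\mathcal B=\{k:P_K(k)\le2^{-nh}\}$ and $q=\mathbb P[K\notin\mathcal B]$. At most $2^{nh}$ values lie outside $\mathcal B$, so
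$$H(K)\le H_2(q)+qnh+(1-q)\log|\mathcal K|.$$
Using $H_2(q)\le q\log(e/q)$, we get
$$q\big(n\Delta-\log(e/q)\big)\le n\beta b_n.$$
If $q\ge e2^{-n\Delta/2}$, the left side is at least $qn\Delta/2$. So in all cases
$$q\le\frac{2\beta b_n}{\Delta}+e2^{-n\Delta/2}.$$

Lemma 2 and (1) give $\phi_n(R)\le\epsilon+q+2\cdot2^{-cn}$. Exponentially small terms are $o(b_n)$, so
$$\limsup_n\frac{\phi_n(R)-\epsilon}{b_n}\le\frac{2\beta}{\Delta}.$$
Neither $R$ nor $\Delta$ depends on $\beta$. Letting $\beta\downarrow0$ gives $R\le u_b(\epsilon)$, a contradiction. ∎

### B. Upper Bound in Theorem 3

Fix $\delta>0$ and a grid as in (10).

**Claim 1.** *For all large $n$, every protocol satisfying (1) has*
$$\tfrac1nH(K)\le\Gamma_n\big(\epsilon,\tfrac1n\log|\mathcal K|\big)+3\delta.$$

*Proof.* Put $a=\frac1n\log|\mathcal K|$ and $S=\frac1n\log\frac1{P_K(K)}$. Let $\sigma$ be the largest $s\ge1$ with $S\ge g(R_s)+\delta$, and let $\sigma=0$ if there is none. Then $\sigma$ is a function of $K$. By (10),
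$$\min\{S,H(X)\}\le g(R_\sigma)+2\delta.$$

For each $s\ge1$, apply Lemma 2 with $R=R_s$ and $h=g(R_s)+\delta$ to the set of values of $K$ on which $\sigma=s$. These sets are disjoint, and $\phi_n(0)=0$. Summing over $s$ gives
$$\mathbb E\,\phi_n(R_\sigma)\le\epsilon+\xi_n,\tag{14}$$
where $\xi_n\downarrow0$ does not depend on the protocol.

We also have
$$S\le\min\{g(R_\sigma),a\}+2\delta+(S-H(X))^++(S-a)^+.\tag{15}$$
Since $P_K(K)\ge P_X^n(X^n)$,
$$\mathbb E(S-H(X))^+\le\mathbb E\Big(\tfrac1n\log\tfrac1{P_X^n(X^n)}-H(X)\Big)^+\to0.$$
Since $\mathbb P[S>a+t]\le2^{-nt}$ for $t\ge0$, we have $\mathbb E(S-a)^+\le1/(n\ln2)$.

Take expectations in (15) and use (14). This gives
$$\tfrac1nH(K)\le\Gamma_n(\epsilon+\xi_n,a)+2\delta+o(1),$$
uniformly over protocols. The claim follows from (5) and $\Gamma_n\le H(X)$. ∎

Now let $H\ge0$ be achievable, and take $\beta=\delta$. For large $n$ there is a protocol satisfying (1) with $H_n:=\frac1nH(K)>H-\delta$ and $\frac1n\log|\mathcal K|\le H_n+\alpha+\delta$. If $\alpha<\infty$, Claim 1 and (4) give
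$$H_n\le\Gamma_n(\epsilon,H_n+\alpha+\delta)+3\delta\le\Gamma_n(\epsilon,H+\alpha)+(H_n+\delta-H)+3\delta.$$
Thus $H\le\Gamma_n(\epsilon,H+\alpha)+4\delta$. If $\alpha=\infty$, the same inequality follows directly from Claim 1. Taking the limit inferior and then letting $\delta\downarrow0$ gives $H\le\Gamma(\epsilon,H+\alpha)$. ∎

### C. Upper Bound in Theorem 4

Let $H>0$ be achievable, and fix $0<h<H$ and $0<\beta<1-\tau$. Take protocols with $\frac1n\log|\mathcal K|\ge(h+H)/2$, and let $\mathcal B=\{k:P_K(k)\le2^{-nh}\}$. The total variation constraint gives
$$\mathbb P[K\in\mathcal B]\ge1-\tau-\beta-\frac{2^{nh}}{|\mathcal K|}=1-\tau-\beta-o(1).\tag{16}$$
If $h>H(X)$, then $P_K(K)\ge P_X^n(X^n)$ and the law of large numbers give $\mathbb P[K\in\mathcal B]\to0$, contradicting (16). Hence $H\le H(X)$.

Now let $\epsilon^*=\epsilon/(1-\tau)<1$, and suppose $H>g(u(\epsilon^*))$. Choose $R>u(\epsilon^*)$ and $h$ with $g(R)<h<H$. Lemma 2 and (16) give
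$$\limsup_n\phi_n(R)\le\frac{\epsilon}{1-\tau-\beta}.$$
Letting $\beta\downarrow0$ gives $R\le u(\epsilon^*)$, a contradiction. ∎

## V. Special Cases and Examples

Let $C=\sup\{R\ge0:\phi_n(R)\to0\}$. This is the transmission capacity of $\mathbf W$ [8].

**Corollary 1.**

1. *For every $\alpha\in[0,\infty]$, $\lim_{\epsilon\downarrow0}C_{\epsilon,\alpha}=g(C)$.*
2. *Suppose that $\phi_n(R)\to1$ for all $R>C$, as is the case for discrete memoryless channels. Then*
$$C_{\epsilon,\alpha}=g(C)+\epsilon\min\Big\{\frac{\alpha}{1-\epsilon},\ H(X)-g(C)\Big\}.$$

The first part shows that the formula of [7] remains valid without the uniformity constraint.

*Proof.* Fix $R>C$. If $\mathbb E\,\phi_n(\rho)\le\epsilon$, then
$$\phi_n(R)\,\mathbb P[\rho\ge R]\le\epsilon.\tag{17}$$
For the first part, let $p=\limsup_n\phi_n(R)>0$. By (17), $\Gamma(\epsilon,\infty)\le g(R)+\epsilon H(X)/p$. By Theorems 2 and 3,
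$$g(C)\le g(u(\epsilon))\le C_{\epsilon,\alpha}\le\Gamma(\epsilon,\infty).$$
Let $\epsilon\downarrow0$ and then $R\downarrow C$.

For the second part, we show that
$$\Gamma(\epsilon,a)=(1-\epsilon)\min\{g(C),a\}+\epsilon\min\{H(X),a\}.$$
The upper bound follows from (17) as $R\downarrow C$. For the lower bound, let $\rho$ equal $H(X|Y)$ with probability $\epsilon'<\epsilon$ and $(C-\delta)^+$ otherwise. This choice is feasible for large $n$, and we let $\epsilon'\uparrow\epsilon$ and $\delta\downarrow0$.

For $H\ge g(C)$, the condition in Theorem 3 now reads $H\le(1-\epsilon)g(C)+\epsilon\min\{H(X),H+\alpha\}$. Solving for $H$ gives the formula. ∎

Theorem 2 is also explicit for countable mixtures $W_n=\sum_jw_jV_j^n$ of discrete memoryless channels. By [13, Sec. 3.4], $u(\epsilon)$ is the transmission capacity under the requirement that the limit superior of the error probability be at most $\epsilon$. Yagi and Nomura [19, Thm. 1 and Lemma 2] showed that this capacity equals
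$$\sup_{P}\ \sup_{\mathcal J:\ \sum_{j\in\mathcal J}w_j\ge1-\epsilon}\ \inf_{j\in\mathcal J}I(P,V_j),$$
where $I(P,V_j)$ is the mutual information across $V_j$ with input distribution $P$. Applying $g$ gives a single-letter expression for $C_{\epsilon,UCR}$ at every $\epsilon\in(0,1)$.

In the two examples below, $X$ is a fair bit independent of $Y$, so $g(R)=\min\{R,1\}$. The channel has binary inputs and may erase symbols.

**Example 1 (the capacity can exceed $g(C_\epsilon(\mathbf W))$).** With probability $\epsilon$, the whole block is erased. Otherwise each symbol is erased independently with probability $\frac12$. This channel is stationary.

Let $D$ be the number of unerased symbols. The uniform input gives $i(T^n;Z^n)=D$. For any input, $i(T^n;Z^n)=0$ when $D=0$. Also $\mathbb P[i(T^n;Z^n)>D+n\gamma]\le2^{-n\gamma}$, because each erasure pattern allows only $2^D$ outputs.

Consequently, for $0<R<\frac12$, the difference $\phi_n(R)-\epsilon$ is non-negative and exponentially small. For $R>\frac12$, we have $\phi_n(R)\to1$. So $l(\epsilon)=0$ and $u_b(\epsilon)=\frac12$ for every scale $b$. Theorem 1 only places $C_{\epsilon,UCR}$ in $[0,\frac12]$. Theorem 2 shows that it equals $\frac12$, at every scale.

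On the other hand, $C_\epsilon(\mathbf W)\le\frac14$. To see this, let $4$ divide $n$ and consider any code with $N=2^{n/4+1}$ words. Its average probability of correct decoding is at most
$$\mathbb E\min\{1,2^D/N\}\le\frac{\epsilon}{N}+(1-\epsilon)\Big(1-\frac12\binom{n}{n/4}2^{-n}\Big).$$
Since $\binom n{n/4}2^{-n}\ge2^{-0.19n}/(n+1)$, this is less than $1-\epsilon$ for large $n$. Every larger code contains a code of size $N$, so its maximal error probability exceeds $\epsilon$. Thus $g(C_\epsilon(\mathbf W))\le\frac14<\frac12=C_{\epsilon,UCR}$.

**Example 2 (the scale matters).** Let $b$ be any scale with $b_n\to0$. The whole block is erased with probability $p_n=\epsilon+(1-\epsilon)b_n$, and is otherwise received without error. Then $\phi_n(R)=p_n$ for $0<R<1$, so $u(\epsilon)=1$ and $u_b(\epsilon)=0$. By Theorem 2,
$$C_{\epsilon,UCR}=1=H(X),\qquad C^b_{\epsilon,UCR}=0.$$
Hence no subexponential speed of convergence to uniformity can be guaranteed at rate $g(u(\epsilon))$ for all channels. Here $C_\epsilon(\mathbf W)=0$ as well, since a code with $N$ words has error probability at least $p_n(1-1/N)$.

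## VI. Conclusion

For a finite i.i.d. source and one-way communication over any finite-alphabet channel, the $\epsilon$-UCR capacity is $g(u(\epsilon))$ at every $\epsilon\in(0,1)$. This closes the gap in [9]. The same protocol and converse give the capacity under the stricter and weaker uniformity requirements of Definition 3. Our results do not cover exact uniformity, or uniformity approached at a prescribed exponential speed. They also do not address two-way communication, which was proposed for study in [9].

## Appendix: Auxiliary Lemmas

The first lemma is a version of the direct theorem of [1] with exponential bounds. Its proof uses covering, binning and hashing in the standard way.

**Lemma 3.** *Let $(R,h)$ be admissible and $N=\lfloor2^{nR}\rfloor$. There is $c>0$ such that, for all large $n$ and all positive integers $M\le2^{nh}$, there are functions $K\in[M]$ and $F\in[N]$ of $X^n$ and a map $\psi:\mathcal Y^n\times[N]\to[M]$ with*
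$$\mathbb P[\psi(Y^n,F)\ne K]\le2^{-cn},\qquad d(P_K,\pi_M)\le2^{-cn}.$$

*Proof.* The case $h=0$ is trivial, so let $0<h<g(R)$. We first construct a function $K'$ of $X^n$ with two properties:

- Bob recovers $K'$ from $(Y^n,F)$ with exponentially small error probability.
- For some fixed $h'>h$, the values $k$ with $P_{K'}(k)>2^{-nh'}$ have exponentially small total probability.

**The case $R=0$.** Let $U$ attain $g(0)$. Then both $U-X-Y$ and $U-Y-X$ hold, so $P_{U|X}(\cdot|X)=P_{U|Y}(\cdot|Y)$ almost surely. Call this random vector $V$. It is a common function of $X$ and $Y$ in the sense of [20]. Since $U-V-X$, we have $H(V)\ge I(U;X)>h$. Take $K'=V^n$ and $h<h'<H(V)$. Bob knows $K'$, and the second property follows from the Chernoff bound.

**The case $R>0$.** By continuity of $g$, there is $U$ with $U-X-Y$ such that $I_1=I(U;X)$ and $I_2=I(U;Y)$ satisfy $I_1>h$ and $I_1-I_2<R$. Choose $\gamma>0$ with
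$$h':=I_1-\gamma>h,\qquad I_1-I_2+3\gamma<R.$$
Information densities below refer to $P_{UXY}^n$. Define
$$q(u^n,x^n)=\mathbb P[i(u^n;Y^n)<n(I_2-\gamma)\mid X^n=x^n].$$
By the Markov chain and the Chernoff bound, $\mathbb E\,q(U^n,X^n)\le2^{-2\lambda n}$ for some $\lambda>0$. Let
$$\mathcal G=\{(u^n,x^n):\ |i(u^n;x^n)-nI_1|\le n\gamma,\ \ q(u^n,x^n)\le2^{-\lambda n}\}.$$
By the Chernoff and Markov inequalities, $P_{UX}^n(\mathcal G^c)$ is exponentially small.

Draw $M'=\lceil2^{n(I_1+2\gamma)}\rceil$ words $\mathbf u_j$ independently from $P_U^n$. Give each index an independent uniform label in $[N]$. Let $K'$ be the least $j$ with $(\mathbf u_j,X^n)\in\mathcal G$, and let $F$ be its label. If there is no such $j$, set $K'=0$ and $F=1$. Bob looks for a unique index $j$ with label $F$ and $i(\mathbf u_j;Y^n)\ge n(I_2-\gamma)$. We bound three error events, averaging over the words and labels.

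First, put $t(x^n)=\mathbb P[(U^n,x^n)\in\mathcal G\mid X^n=x^n]$. Given $X^n=x^n$, each word satisfies $(\mathbf u_j,x^n)\in\mathcal G$ with probability at least $2^{-n(I_1+\gamma)}t(x^n)$. The inequality $(1-st)^{M'}\le1-t+e^{-sM'}$, valid for $s,t\in[0,1]$, gives
$$\mathbb P[K'=0]\le P_{UX}^n(\mathcal G^c)+\exp(-2^{n\gamma}).$$

Second, by the definition of $\mathcal G$, the selected word fails Bob's threshold test with probability at most $2^{-\lambda n}$.

Third, the words are independent of $Y^n$, so the expected number that pass the test is at most $M'2^{-n(I_2-\gamma)}$. The labels are independent of the words and the source. Hence another index passes and has label $F$ with probability at most $M'2^{-n(I_2-\gamma)}/N$.

All three bounds are exponentially small. Fix words and labels for which the sum of the three probabilities is exponentially small. For every $j\ge1$,
$$P_{K'}(j)\le\mathbb P[i(\mathbf u_j;X^n)\ge nh']\le2^{-nh'}.$$
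So $K'$ has both properties.

**Hashing.** Let $\mathcal L=\{k:P_{K'}(k)\le2^{-nh'}\}$, and let $f$ be a uniformly random map from the alphabet of $K'$ to $[M]$. For each $j\in[M]$, the sum $\sum_{k\in\mathcal L}P_{K'}(k)\mathbf 1[f(k)=j]$ has mean $P_{K'}(\mathcal L)/M$ and variance at most $2^{-nh'}/M$. Therefore
$$\mathbb E\,d(P_{f(K')},\pi_M)\le\tfrac12\sqrt{M2^{-nh'}}+P_{K'}(\mathcal L^c),$$
which is exponentially small. Fix a map $f$ that meets this bound and set $K=f(K')$. Bob applies $f$ to his estimate of $K'$. ∎

The second lemma is an exponential strong converse for the source. Its proof follows the change of measure method of [6].

**Lemma 4.** *Let $R\ge0$ and $h>g(R)$. There is $c>0$ such that, for every $n$ and every function $K=\Phi(X^n)$,*
$$\mathbb P\big[P_K(K)\le2^{-nh},\ P_{K|Y^n}(K|Y^n)\ge2^{-n(R+c)}\big]\le2^{-cn}.$$

*Proof.* Suppose not. Then for every $c>0$ there are $n$ and $\Phi$ for which the event has probability greater than $2^{-cn}$. Let $(\tilde X^n,\tilde Y^n)$ have the distribution of $(X^n,Y^n)$ conditioned on this event, and let $\tilde K=\Phi(\tilde X^n)$.

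Every value of $\tilde K$ has probability at most $2^{-n(h-c)}$. Given $\tilde Y^n$, at most $2^{n(R+c)}$ values of $\tilde K$ are possible. Thus
$$H(\tilde K)\ge n(h-c),\qquad H(\tilde K|\tilde Y^n)\le n(R+c),\qquad D(P_{\tilde X^n\tilde Y^n}\|P_{XY}^n)\le nc.$$

Let $J$ be uniform on $[n]$ and independent of everything else. Put
$$\bar X=\tilde X_J,\qquad\bar Y=\tilde Y_J,\qquad U=(\tilde K,\tilde X^{J-1},\tilde Y^{J-1},J),$$
and let $\Delta=H(\bar X\bar Y)-\frac1nH(\tilde X^n\tilde Y^n)\ge0$. Expanding the divergence gives
$$\tfrac1nD(P_{\tilde X^n\tilde Y^n}\|P_{XY}^n)=D(P_{\bar X\bar Y}\|P_{XY})+\Delta.$$
Hence
$$D(P_{\bar X\bar Y}\|P_{XY})\le c,\qquad\Delta\le c.\tag{18}$$

Since $\tilde K$ is a function of $\tilde X^n$, the chain rule gives $nH(\bar X\bar Y|U)=H(\tilde X^n\tilde Y^n)-H(\tilde K)$. So
$$I(U;\bar X\bar Y)=\tfrac1nH(\tilde K)+\Delta\ge h-c.\tag{19}$$

Next, $nH(\bar Y|U)\le H(\tilde Y^n|\tilde K)$ and $nH(\bar Y)\ge H(\tilde Y^n)$. So $I(U;\bar Y)\ge\frac1nI(\tilde K;\tilde Y^n)$. Subtracting this from the equality in (19) gives
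$$I(U;\bar X|\bar Y)\le\tfrac1nH(\tilde K|\tilde Y^n)+\Delta\le R+2c.\tag{20}$$

Finally,
$$nH(\bar Y|\bar X,U)\ge\sum_{j=1}^nH(\tilde Y_j|\tilde X^n,\tilde Y^{j-1})=H(\tilde X^n\tilde Y^n)-H(\tilde X^n)\ge n\big(H(\bar Y|\bar X)-\Delta\big).$$
Therefore
$$I(U;\bar Y|\bar X)\le c.\tag{21}$$

By the support lemma [18], we may replace $U$ by a variable with at most $|\mathcal X||\mathcal Y|+2$ values while preserving $P_{\bar X\bar Y}$, $H(\bar X\bar Y|U)$, $H(\bar X|U)$ and $H(\bar Y|U)$. This preserves (18)–(21).

Let $c\downarrow0$ along a sequence for which the distributions of $(U,\bar X,\bar Y)$ converge. By (18), the limit has marginal $P_{XY}$. By (21), it satisfies $U-X-Y$. Then (19) and (20) give $I(U;X)\ge h$ and $I(U;X)-I(U;Y)\le R$. Thus $g(R)\ge h$, a contradiction. ∎
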